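\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\correct}{\textsc{Correct}}
\newcommand{\inc}{\textsc{Incorrect}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lo}{\underline{C}}
\newcommand{\hi}{\overline{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Asynchronous Majority Dynamics in All Trees: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ agents in a network holds an independent binary signal that is correct with probability $1/2+\delta$, for a fixed $\delta>0$. All agents start out silent. At every step, a uniformly random agent announces the majority of her neighbors' current announcements, using her signal to settle ties. Bahrani, Immorlica, Mohan and Weinberg proved that on preferential attachment trees and balanced $M$-ary trees this process ends in a correct majority with high probability, and they conjectured the same for every tree.

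We give a short proof of their theorem. It uses no property of either family beyond being a tree, so it also proves the conjecture. It further shows that, with high probability, only $o(n)$ agents change their announcement after any given $\omega(n)$ number of steps.
\end{abstract}

\section{Introduction}

Suppose that the members of a large organization must choose between two options, and that each has a private hunch which is slightly more likely to be right than wrong. An immediate vote would very probably select the better option. If the members first talk to their colleagues and repeat what they hear, their votes become correlated, and the outcome depends on who talks to whom.

\emph{Asynchronous majority dynamics}, introduced by Feldman, Immorlica, Lucier and Weinberg~\cite{FILW}, is a simple model of such conversations. Every node of a graph receives an independent signal, which is \correct{} with probability $1/2+\delta$ and \inc{} otherwise. Nodes are then repeatedly called upon at random. A node that is called announces whichever opinion is currently more common among those of its neighbors who have spoken, and announces its own signal in case of a tie.

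Two examples show what can be hoped for. On a clique everyone repeats the first speaker, who is wrong with probability $1/2-\delta$. On a long path, adjacent pairs lock each other into both opinions, so there is no consensus. The natural question is therefore which networks end with a \correct{} \emph{majority} with high probability. Bahrani, Immorlica, Mohan and Weinberg~\cite{BIMW} showed that two families of trees do, by an argument that depends on the structure of each family. This paper shows that the argument becomes much shorter when that structure is ignored.

\subsection{Our Results and Techniques}

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1/2)$, and let $T=T(n)$ satisfy $T/n\to\infty$. Run asynchronous majority dynamics on any tree $G$ with $n$ nodes. Then with probability $1-o(1)$:
\begin{itemize}
\item The process stabilizes with at least $(1/2+\delta-o(1))n$ nodes announcing \correct.
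\item Only $o(n)$ nodes change their announcement after step $T$. In particular, there is a \correct{} majority at every step from $T$ on.
\end{itemize}
All the $o(\cdot)$ terms are uniform over $G$.
\end{theorem}

By uniformity, the theorem also holds for a random tree that is independent of the signals and of the order of announcements. This gives the main theorem of~\cite{BIMW}.

\begin{corollary}[{\cite[Theorem 1]{BIMW}}]\label{cor:main}
Fix $\delta\in(0,1/2)$. Let $G$ be a preferential attachment tree~\cite{BA} or a balanced $M$-ary tree on $n$ nodes, where $M$ may depend on $n$. Then the process stabilizes in a \correct{} majority with probability $1-o(1)$.
\end{corollary}

Theorem~\ref{thm:main} also proves the conjecture of~\cite{BIMW} that this conclusion holds for all trees. Their time bound for preferential attachment trees, that all but $o(n)$ nodes have made their last change within $O(n\log n/\log\log n)$ steps, is a special case of the second bullet. The assumption $T/n\to\infty$ is necessary there, since about $e^{-c}n$ nodes are still silent after $cn$ steps. We do not obtain an explicit rate for the $o(1)$ terms.

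\paragraph*{The Earlier Proof.} The proof in~\cite{BIMW} has two halves. The first bounds correlations between pairs of nodes, in order to find a \correct{} majority after about $n\log n/\log\log n$ steps. The second must show that most nodes stop changing before this deadline. It develops a theory of ``nearly-finalized'' nodes, estimates degrees, subtree sizes and diameters under preferential attachment, and treats small and large $M$ separately. Our proof has no deadline to meet and needs none of these ingredients of the second half.

\paragraph*{The New Argument.} We prove that two outside neighbors, however they behave, can affect only a vanishing fraction of a large tree (Theorem~\ref{thm:exposed}). Theorem~\ref{thm:main} then follows by cutting $G$ into pieces and treating them as independent.

Let $\lambda$ be the limiting worst-case expected fraction that two outsiders can affect. Cut a huge tree into large pieces, each with at most two outside neighbors. By the law of large numbers, applied inside a piece, the fraction of it that can be affected is rarely much above $\lambda$. Moreover, a typical piece comes to rest before the outsiders' influence arrives. At that moment, with probability at least $1/16$, its boundary nodes have enough support from inside that the piece never changes again. Hence $\lambda\le\frac{15}{16}\lambda$, and $\lambda=0$. Star-like parts of the tree cannot be cut into large pieces, but their centers are unlikely ever to be wrong.

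\subsection{Related Work}

\paragraph*{Asynchronous Learning.} The failure on the clique is an information cascade, as in~\cite{Banerjee,BHW}. A \correct{} consensus is known to arise on bounded-degree graphs with sufficient expansion~\cite{FILW} and on sparse connected binomial random graphs~\cite{MP}. For trees, we know of no proof of Corollary~\ref{cor:main} other than the original one, and of no earlier proof of the conjecture.

\paragraph*{Other Majority Dynamics.} When all nodes start by announcing their signals, aggregation and retention of information are studied in~\cite{MNT,TT}, and infinite regular trees in~\cite{Howard,KM}. Benjamini, Zakharov and Zhukovskii~\cite{BZZ} study the stabilization time of synchronous dynamics on finite trees. Like~\cite{BIMW} and the present paper, they use nodes whose opinion cannot be overturned from outside a subtree.

\paragraph*{Borrowed Ideas.} Lemma~\ref{lem:safe} is a variant of~\cite[Proposition 2]{BIMW}. We take from there the notion of a safe node and the comparison with the process in which that node is ignored. We settle for a weaker error bound, which has a short proof. Lemma~\ref{lem:early} follows the three-way classification of paths in~\cite[Section 4]{BIMW}, and its treatment of long paths goes back to~\cite{FILW}. The potential function in Lemma~\ref{lem:energy} is of a classical kind~\cite{GO}; see also~\cite{FILW,TT}. Comparing extreme boundary conditions is standard for monotone spin systems~\cite{Liggett}, and partitions of a tree into parts with two boundary nodes are standard in data structures~\cite{AHLT}. The step from $\lambda$ to $\frac{15}{16}\lambda$ is modeled on zero--one arguments in percolation.

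\section{Model and Preliminaries}\label{sec:prelim}

Write $+1$ for \correct, $-1$ for \inc, and $0$ for silence. The signals $X(v)\in\{-1,+1\}$ are independent, with $\Pr[X(v)=1]=1/2+\delta$. Every announcement $C(v)$ starts at $0$. When $v$ is called, $C(v)$ becomes the sign of its \emph{tally}
\[
\tfrac12X(v)+\sum_{u\in N(v)}C(u),
\]
where $N(v)$ is the set of neighbors of $v$. This is the majority rule with ties settled by $X(v)$. A tally always has absolute value at least $1/2$. A node is \emph{unstable} if its announcement differs from the sign of its tally; in particular, silent nodes are unstable. The process has \emph{stabilized} when no node is unstable.

We work in continuous time. Each node has an independent Poisson clock of rate $1$ and is called when its clock rings. The successive rings are the steps of the original process. From now on ``time'' means continuous time.

\begin{definition}
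A \emph{ported tree} is a finite tree $H$ with at most two \emph{ports}, which are dangling edges attached to nodes of $H$. In a \emph{run} on $H$, each port carries an \emph{input} in $\{-1,0,1\}$, which may vary arbitrarily over time and is added to the tally of its node. We write $\lo_H^t$, $C_H^t$ and $\hi_H^t$ for the announcements at time $t$ when all inputs are constantly $-1$, $0$ and $+1$, respectively.
\end{definition}

Thus $C_H$ is the ordinary process on $H$ alone. All runs, including runs on subtrees, use the same clocks and signals. By induction over the rings, raising signals or inputs can only raise announcements. So every run on $H$ lies between $\lo_H$ and $\hi_H$.

Throughout, $\delta$ is fixed and all asymptotic notation is uniform over trees. We write $o_k(1)$ for a quantity that tends to $0$ as an integer parameter $k\ge2$ tends to infinity.

\subsection{Tools from Prior Work}

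We use two classical inequalities. By Harris's inequality~\cite{Harris}, increasing events $A_1,\dots,A_r$ of finitely many independent bits satisfy $\Pr[\bigcap_i A_i]\ge\prod_i\Pr[A_i]$. By Hoeffding's inequality~\cite{Hoeffding}, a sum $S$ of $d$ independent $[-1,1]$-valued variables satisfies $\Pr[S\le\E S-x]\le e^{-x^2/(2d)}$ for $x\ge0$. The next two facts are also known; for completeness we prove them in Appendix~\ref{app:prelim}.

\begin{lemma}[\cite{MNT}]\label{lem:odd}
If $f$ is an odd, increasing, $\{-1,1\}$-valued function of finitely many signals, then $\Pr[f=1]\ge1/2+\delta$.
\end{lemma}

Given the clocks, $C_H^t(v)$ is an odd increasing function of the signals. It is $0$ until $v$ first rings and $\pm1$ afterwards. Therefore
\begin{equation}\label{eq:bias}
\E\, C_H^t(v)\ge2\delta(1-e^{-t}).
\end{equation}

\begin{lemma}\label{lem:energy}
Run the dynamics on a ported tree with $m$ nodes, with constant inputs and any initial announcements. Let $U_t$ be the number of unstable nodes at time $t$. Then $\int_0^\infty\E U_t\,dt\le10m$. In particular, the run stabilizes in expected time at most $10m$.
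\end{lemma}

\section{Key Concepts}\label{sec:concepts}

This section defines the quantity we want to bound, shows that nodes with many branches are rarely wrong, and describes how we cut a tree.

\begin{definition}
Let $v$ be a node of a ported tree $H$.
\begin{itemize}
\item $v$ is \emph{exposed by time $t$} if $\lo_H^s(v)\ne\hi_H^s(v)$ for some $s\le t$, and \emph{exposed} if this holds for some $t$. Let $Y_t(H)$ and $Y(H)$ count such nodes.
\item $v$ is \emph{safe through $t$} if $\lo_H^s(v)\ge0$ for all $s\le t$, and \emph{safe} if this holds for all $t$.
\end{itemize}
\end{definition}

A node that is not exposed makes the same announcements in every run. A safe node is not exposed: in every run it is silent until its first ring and \correct{} afterwards. Likewise, a node that is safe through $t$ is not exposed by time $t$.

A \emph{branch} at a node $z$ is a component of $H-z$.

\begin{lemma}\label{lem:safe}
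Let $B_1,\dots,B_d$ be branches at $z$ that contain no port of $H$, and let $q$ be the number of other edges and ports at $z$. Suppose that $d\ge k(q+1)$. Then:
\begin{itemize}
\item[(a)] $z$ is safe through time $k$ with probability $1-o_k(1)$.
\item[(b)] If every $B_i$ has at most $k^3$ nodes, then $z$ is safe with probability $1-o_k(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $y_i$ be the neighbor of $z$ in $B_i$. Run each branch alone, and set $S_t=\sum_iC_{B_i}^t(y_i)$. The summands are independent of each other and of the clock of $z$. Until $z$ first announces $-1$ in $\lo_H$, each branch receives a nonnegative input, so $\lo_H^t(y_i)\ge C^t_{B_i}(y_i)$. Hence that first announcement can occur only at a ring of $z$ at which $S_t\le q$.

Let $\tau=k^{-1/4}$. For large $k$ and $t\ge\tau$, \eqref{eq:bias} gives $\E S_t\ge\delta\tau d\ge2d/k\ge2q$. By Hoeffding's inequality and $d\ge k$,
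\[
\Pr[S_t\le q]\le e^{-\delta^2\tau^2d/8}\le e^{-\delta^2\sqrt d/8}=:\varepsilon.
\]
The probability that $z$ rings before time $\tau$ is at most $\tau$. The expected number of its rings in $[\tau,d^5]$ at which $S_t\le q$ is at most $d^5\varepsilon$. So $z$ is safe through $d^5$ except with probability $\tau+d^5\varepsilon=o_k(1)$. This proves (a).

In case (b) the branches have at most $d^4$ nodes in total. By Lemma~\ref{lem:energy} and Markov's inequality, the runs $C_{B_i}$ have all stabilized by time $d^5$ except with probability $10/d$. So, except with probability $10/d+\varepsilon$, we have $S_t=S_{d^5}>q$ for all $t\ge d^5$, and $z$ cannot first announce $-1$ after time $d^5$ either.
\end{proof}

The next lemma is purely combinatorial. Its proof is in Appendix~\ref{app:concepts}.

\begin{lemma}\label{lem:cut}
Let $H$ be a ported tree with $n\ge k^3$ nodes. There is a set $R$ of nodes, including those that carry ports, such that each component of $H-R$ (a \emph{piece}) has at most $k^3$ nodes, and all but $O(n/k)$ nodes of $H$ lie in pieces of the following two kinds.
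\begin{itemize}
\item A \emph{guarded} piece is a branch at a node of $R$, its \emph{guard}, to which Lemma~\ref{lem:safe}(b) applies.
\item A \emph{large} piece has at least $k$ nodes and is joined to $R$ either by one edge, or by two edges with different endpoints in the piece.
\end{itemize}
\end{lemma}

A piece of both kinds is counted only as guarded. We regard a guarded or large piece $P$ as a ported tree whose ports are its edges to $R$. Every run on $H$ restricts to a run on $P$, so a node of $P$ that is exposed in $H$ is also exposed in $P$. The variable $Y(P)$ depends only on the clocks and signals in $P$.

Call a node \emph{lost} if it lies in no guarded or large piece, or lies in a guarded piece whose guard is not safe. By Lemmas~\ref{lem:safe}(b) and~\ref{lem:cut}, the number $W$ of lost nodes satisfies
\begin{equation}\label{eq:lost}
\E W=o_k(1)\,n.
\end{equation}
A piece with a safe guard receives the same input in every run on $H$. Hence \emph{every node exposed in $H$ is lost or lies in a large piece}.

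\section{Containing Outside Influence}\label{sec:exposed}

The goal of this section is the following bound.

\begin{theorem}\label{thm:exposed}
For ported trees $H$ with $n$ nodes, $\E Y(H)=o(n)$.
\end{theorem}

Define
\[
\lambda=\limsup_{n\to\infty}\ \max_{H}\ \frac{\E Y(H)}{n}\in[0,1],
\]
where the maximum is over ported trees with $n$ nodes. We will deduce $\lambda\le\frac{15}{16}\lambda$ from three lemmas, in each of which $H$ is a ported tree with $n$ nodes.

\paragraph*{Step One: Influence Takes Time.}

\begin{lemma}\label{lem:early}
For every fixed $t$, $\E Y_t(H)=o(n)$.
\end{lemma}

\begin{proof}
When $\lo_H$ and $\hi_H$ first disagree at a node, that node rings, and either it carries a port or the two runs already disagree at one of its neighbors. So if $v$ is exposed by time $t$, we can trace backwards and find a path from a port to $v$ whose nodes are all exposed by time $t$ and ring in order by time $t$. Fix $k\ge t$ and a port, and consider the unique path from that port to $v$.
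\begin{itemize}
\item If the path has at least $k$ nodes, they ring in order by time $t$ with probability at most $\Pr[\mathrm{Poisson}(t)\ge k]\le t/k$.
\item If the path has a node of degree at least $3k+2$, then Lemma~\ref{lem:safe}(a) applies to that node with $d\ge3k$ and $q\le2$. So it is exposed by time $t$ with probability $o_k(1)$.
\item At most $(3k+1)^k$ nodes $v$ fall under neither case.
\end{itemize}
Summing over ports and over $v$ gives $\E Y_t(H)\le2(3k+1)^k+(2t/k+o_k(1))n$. Let $n\to\infty$ and then $k\to\infty$.
\end{proof}

\paragraph*{Step Two: From the Mean to the Upper Tail.} Write $x_+=\max\{x,0\}$.

\begin{lemma}\label{lem:tail}
$\E\,(Y(H)-\lambda n)_+=o(n)$.
\end{lemma}

\begin{proof}
Cut $H$ by Lemma~\ref{lem:cut}. Then $Y(H)\le W+Z$, where $Z=\sum_{P\text{ large}}Y(P)$. Large pieces have at least $k$ nodes, so $\E Z\le(\lambda+o_k(1))n$ by the definition of $\lambda$. The summands are independent, so $\Var Z\le\sum_P|P|^2\le k^3n$. With~\eqref{eq:lost}, this gives
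\[
\E\,(Y(H)-\lambda n)_+\le\E W+(\E Z-\lambda n)_++\sqrt{\Var Z}\le o_k(1)\,n+\sqrt{k^3n}.
\]
Let $n\to\infty$ and then $k\to\infty$.
\end{proof}

\paragraph*{Step Three: Pieces Freeze.}

\begin{lemma}\label{lem:freeze}
Cut $H$ by Lemma~\ref{lem:cut}, and fix a time $t$ and a large piece $P$. There is an event $A_P$ with $\Pr[A_P]\ge1/16$ and the following property. Suppose that $A_P$ holds, that no node of $P$ is unstable in $C_H$ at time $t$, and that no node of $P$ is exposed in $H$ by time $t$. Then no node of $P$ is ever exposed in $H$.
\end{lemma}

\begin{proof}
Call $y\in P$ a \emph{boundary node} if it has a neighbor outside $P$. There are at most two, and each has exactly one such neighbor. For each boundary node $y$, fix a neighbor $c\in P$ (one exists as $|P|\ge2$) and consider the two events
\[
C_H^t(c)\ge0,\qquad\qquad\tfrac12X(y)+\sum_{u\in (N(y)\cap P)\setminus\{c\}}C_H^t(u)>0.
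\]
Let $A_P$ be the intersection of these at most four events. Given the clocks, each is increasing in the signals and has probability at least $1/2$. Indeed, the first is certain if $c$ has not yet rung, and otherwise Lemma~\ref{lem:odd} applies to $C_H^t(c)$. For the second, apply Lemma~\ref{lem:odd} to the sign of the left side, which never vanishes. Harris's inequality now gives $\Pr[A_P]\ge1/16$.

Under the three hypotheses, $\lo_H^t=C_H^t=\hi_H^t$ on $P$, and no node of $P$ is silent. So for each boundary node $y$ we have $C_H^t(c)=1$, and hence
\[
\tfrac12X(y)+\sum_{u\in N(y)\cap P}C_H^t(u)>1.
\]
As long as $P$ does not change, the tally of $y$ is thus positive whatever its outside neighbor announces. Since $y$ is not unstable in $C_H$, it already announces $+1$. Every other node of $P$ agrees with the sign of its tally, which involves only nodes of $P$. So in neither $\lo_H$ nor $\hi_H$ can any node be the first of $P$ to change after time $t$. The two runs therefore agree on $P$ forever.
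\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exposed}]
Fix $k$ and cut $H$ by Lemma~\ref{lem:cut}. Let $U_t$ count the unstable nodes in $C_H$. By Lemma~\ref{lem:energy}, there is a deterministic time $t\le k^4$ with $\E U_t\le10n/k^4$. Apply Lemma~\ref{lem:freeze} at this time. At most $U_t+Y_{k^4}(H)$ pieces contain a node that is unstable at time $t$ or exposed in $H$ by time $t$. Hence
\[
Y(H)\le W+k^3\bigl(U_t+Y_{k^4}(H)\bigr)+\sum_{P\text{ large}}Y(P)\,\mathbf 1[A_P\text{ fails}].
\]
The event $A_P$ need not be independent of $Y(P)$. However, Lemma~\ref{lem:tail} applied to $P$, which has at least $k$ nodes, gives
\[
\E\bigl[Y(P)\,\mathbf 1[A_P\text{ fails}]\bigr]\le\lambda|P|\Pr[A_P\text{ fails}]+\E\,(Y(P)-\lambda|P|)_+\le\Bigl(\frac{15}{16}\lambda+o_k(1)\Bigr)|P|.
\]
Together with~\eqref{eq:lost}, this yields
\[
\frac{\E Y(H)}{n}\le\frac{15}{16}\lambda+o_k(1)+\frac{10}{k}+k^3\,\frac{\E Y_{k^4}(H)}{n}.
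\]
As $n\to\infty$, the last term vanishes uniformly in $H$ by Lemma~\ref{lem:early}. Letting $k\to\infty$ afterwards gives $\lambda\le\frac{15}{16}\lambda$, so $\lambda=0$.
\end{proof}

\section{Wrapping Up: A Correct Majority in Every Tree}\label{sec:wrapup}

It remains to compare the process on $G$ with separate processes on its pieces.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $t=\sqrt{T/n}$, and choose $k=k(n)\to\infty$ with $k^3=o(\min\{t,n\})$. View $G$ as a ported tree with no ports, and cut it by Lemma~\ref{lem:cut}. The \emph{local run} of a large piece $P$ is $C_P$. The local run of a guarded piece has input $0$ until its guard first rings, and input $+1$ afterwards.

Call a node \emph{regular} if it lies in a large or guarded piece and its announcement in $C_G$ agrees at all times with its announcement in the local run. This holds for every node of a piece with a safe guard, and for every node of a large piece $P$ that is not exposed in $P$. So the number $I$ of irregular nodes is at most $W+\sum_{P\text{ large}}Y(P)$. By~\eqref{eq:lost} and Theorem~\ref{thm:exposed}, $\E I=o(n)$. By Markov's inequality, $I=o(n)$ with probability $1-o(1)$.

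\emph{The final majority.} By Lemma~\ref{lem:energy}, the final announcements $C_G^\infty$ and $C_P^\infty$ exist almost surely. Let $S=\sum_P\sum_{v\in P}C_P^\infty(v)$, where $P$ ranges over large and guarded pieces. The inner sums are independent, so $\Var S\le k^3n=o(n^2)$. Passing to the limit in~\eqref{eq:bias} gives $\E S\ge(2\delta-o(1))n$. By Chebyshev's inequality, $S\ge(2\delta-o(1))n$ with probability $1-o(1)$. Local runs have nonnegative inputs, so $C_G^\infty(v)\ge C_P^\infty(v)$ for every regular $v\in P$. Hence, with probability $1-o(1)$,
\[
\sum_{v}C_G^\infty(v)\ge S-2I\ge(2\delta-o(1))n.
\]
This is the first bullet.

\emph{Late changes.} Each local run makes its last change at expected time at most $1+10k^3$. This follows from Lemma~\ref{lem:energy}, which for a guarded piece we apply from the guard's first ring. So the expected number of nodes that change in $C_G$ after time $t$ is at most $\E I+n(1+10k^3)/t=o(n)$. The expected number of steps up to time $t$ is $nt=o(T)$. By Markov's inequality, with probability $1-o(1)$ only $o(n)$ nodes change after time $t$, and step $T$ comes after time $t$. This is the second bullet.
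\end{proof}

\appendix

\section{Omitted Proofs From Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:odd}]
Let $g(p)=\Pr[f=1]$ when each bit equals $1$ with probability $p\in(0,1)$, and let $J(p)$ be the expected number of bits whose flip changes $f$. The Margulis--Russo formula gives $g'=J$, and the Efron--Stein inequality gives $g(1-g)\le p(1-p)J$. So $\ln\frac{g}{1-g}$ grows at least as fast as $\ln\frac{p}{1-p}$. Both vanish at $p=1/2$ because $f$ is odd. Hence $g(p)\ge p$ for $p\ge1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Let $b(v)$ be the total input at $v$, and set
\[
\Phi=\sum_{\text{edges }uv}C(u)C(v)+\sum_v\bigl(\tfrac12X(v)+b(v)\bigr)C(v).
\]
Then $|\Phi|\le(m-1)+m/2+2\le5m/2$. The coefficient of $C(v)$ in $\Phi$ is the tally of $v$, so every change of an announcement raises $\Phi$ by at least $1/2$. There are therefore at most $10m$ changes. Changes occur at rate $U_t$, so their expected number is $\int_0^\infty\E U_t\,dt$. Finally, $U_t\ge1$ until the run stabilizes, which gives the last claim.
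\end{proof}

\section{Omitted Proofs From Section~\ref{sec:concepts}}\label{app:concepts}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Root $H$. While more than $k^3$ nodes remain, take a lowest node whose remaining subtree has more than $k^3$ nodes, put it in $R$, and discard that subtree. This selects at most $n/k^3$ nodes and leaves pieces of at most $k^3$ nodes. Add to $R$ the root and the nodes that carry ports, and let $K$ be the smallest subtree of $H$ containing $R$.

Next add to $R$ the nodes of degree at least $3$ in $K$. This at most doubles $|R|$, since all leaves of $K$ are in $R$. Now $K$ consists of $|R|-1$ paths, which we call \emph{links}, with endpoints in $R$ and interiors outside $R$. Finally, split each link of exactly two edges by adding its middle node to $R$. This at most doubles $|R|$ again, so $|R|=O(n/k^3)$.

Since $K$ contains the path between any two of its nodes, there are two types of pieces.
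\begin{itemize}
\item A piece that meets $K$ does so in the interior of one link. It is joined to $R$ only by the first and last edges of that link. These have different endpoints in the piece, because the link has at least three edges. There are fewer than $|R|$ such pieces.
\item A piece that misses $K$ is joined to $R$ by a single edge, so it is a branch at a node of $R$.
\end{itemize}
For $z\in R$, let $d(z)$ count the pieces of the second type at $z$, and let $q(z)$ count the other edges and ports at $z$. Those other edges are ends of links, so $\sum_{z\in R}q(z)\le2(|R|-1)+2=2|R|$. If $d(z)\ge k(q(z)+1)$, then Lemma~\ref{lem:safe}(b) applies to $z$, and these $d(z)$ pieces are guarded. The number of unguarded pieces is therefore at most
\[
|R|+\sum_{z\in R}k(q(z)+1)\le(3k+1)|R|=O(n/k^2).
\]
Those with at least $k$ nodes are large. The others, together with $R$, contain $O(n/k)$ nodes.
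\end{proof}

\end{document}
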